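# Learning a Binary Causal Model from Self-Reports: A Cubic Barrier in the Number of Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2021) proves that two noisy self-reports identify a causal model with an unobserved covariate taking $K$ values. This paper determines how much data that result requires when treatment and outcome are binary. We assume overlap and comparably frequent types. Each report is wrong with probability at most $\eta\le 1/10$, and errors do not pile up on one answer. The types' log odds ratios are at least $\Delta$ apart, where $\Delta\le 1/K$; no larger order of spacing is possible.

With $n\ge K$ respondents, the minimax total variation risk for the complete model has order $\sqrt{K/n}+\min\{\eta,\sqrt{\eta K/n}/\Delta\}$. For the average treatment effect, with $n\ge K^2$ and fixed $\delta\in(0,1)$, the minimax absolute error has order $n^{-1/2}+\eta$ when $n\le K^{1-\delta}/\Delta^2$. It has order $n^{-1/2}+\min\{\eta,\sqrt{\eta/n}/\Delta\}$ when $n\ge K^{1+\delta}/\Delta^2$. Thus, for $\Delta=1/K$ and fixed $\eta$, treating a report as the truth is rate optimal for $K^2\le n\le K^{3-\delta}$, while the optimal error is $K/\sqrt n$ from $n=K^{3+\delta}$ on. The same rates hold for Hu's repeated-measurement procedure when the outcome log odds are separated within each treatment arm.

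## 1 Introduction

Suppose that a treatment $X$ and a covariate $U$ determine the distribution of an outcome $Y$, and that the sample does not record $U$. We call the values of $U$ types. The effect of treatment on type $u$ and the average treatment effect (ATE) are

$$CE(u)=E(Y\mid X=1,U=u)-E(Y\mid X=0,U=u),\qquad \tau=E[CE(U)].$$

Both can be computed from $f_{Y,X,U}$, which we call the complete model. Hu (2021) shows that two survey answers identify it: an answer $Z$ that may depend on the treatment, and an answer $W$ that may depend on the outcome. His argument tells the types apart by their treatment–outcome odds ratios, which are the eigenvalues of an observable matrix.

This paper asks how far that theorem can be turned into a guarantee for $n$ respondents. The benchmark is the *face-value* method, which pretends that $Z=U$. If reports are wrong with probability at most $\eta$, its bias is $O(\eta)$. The purpose of the identification argument is to remove this bias.

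We take $X$ and $Y$ binary. Under overlap, the $K$ log odds ratios lie in a bounded interval, so they are at best of order $1/K$ apart. In this most favorable case, with $\eta$ fixed and under the assumptions of Section 2, the results are as follows.

- **The complete model.** Reaching a small total variation error $\epsilon$ takes order $K^3/\epsilon^2$ respondents. Order $K/\epsilon^2$ would do if $U$ were observed.
- **The ATE in smaller samples.** For $K^2\le n\le K^{3-\delta}$, no estimator improves on the worst-case error of the face-value method by more than a factor depending on $\delta$. In particular, none is uniformly consistent as $K$ grows.
- **The ATE in larger samples.** For $n\ge K^{3+\delta}$, the optimal error has order $K/\sqrt n$. As the exponent passes 3, the error therefore jumps from a constant to less than order $K^{-1/2}$.

The lower bounds hold even though every misreport goes to an adjacent answer. Theorems 1–3 give the dependence on $\eta$ and on the spacing as well.

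The identification argument comes from Hu (2008), Carroll, Chen and Hu (2010), and Hu and Shum (2012). For related causal uses, see Kuroki and Pearl (2014), Deaner (2023), and the review by Guo, Ogburn and Shpitser (2025). Work on estimating such latent class models gives asymptotic theory for fixed $K$ (Bonhomme, Jochmans and Robin, 2016) and polynomial upper bounds on the sample size (Anandkumar, Hsu and Kakade, 2012; Bhaskara, Charikar and Vijayaraghavan, 2014). It is known that estimation deteriorates near a failure of identification (Gustafson, 2005), and Abraham, Gassiat and Naulet (2023) find the minimax rates for this phenomenon in two-state hidden Markov models. Zeng, Balakrishnan, Han and Kennedy (2024) study the ATE with an *observed* $K$-valued covariate, where the threshold is linear in $K$ up to a logarithm. I know of no earlier matching bounds for Hu's procedures as $K$ grows.

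Three general techniques are borrowed. Eigenvectors are compared through Sylvester equations (Stewart and Sun, 1990). The ATE lower bound uses priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The ATE estimator removes bias by a Taylor expansion evaluated on independent subsamples (Koltchinskii and Li, 2023; see also Robins, Li, Tchetgen and van der Vaart, 2008).

Section 2 sets up the model, and Section 3 gives the main example and the rates. Section 4 treats repeated measurements, Section 5 summarizes, and the Appendix contains the proofs.

## 2 A Self-Report Model with Many Types

Let $X,Y\in\{0,1\}$ and $U,Z,W\in\{1,\dots,K\}$, with $K\ge2$. We observe $n$ independent copies of $(W,Y,Z,X)$. Define

$$d_{xy}(u)=Kf_{Y,X,U}(y,x,u),\qquad D_{xy}=\operatorname{diag}\big(d_{xy}(1),\dots,d_{xy}(K)\big),$$

$$A_x=[f_{Z|X,U}(z|x,u)]_{z,u},\quad B_y=[f_{W|Y,U}(w|y,u)]_{w,u},\quad N_{xy}=[Kf_{W,Y,Z,X}(w,y,z,x)]_{w,z}.$$

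Fix a constant $\kappa\ge25$, and let $0<\eta\le1/10$ and $0<\Delta\le1/K$.

**Assumption 1 (Conditional independence)** *$W$ is independent of $(X,Z)$ given $(Y,U)$, and $Y$ is independent of $Z$ given $(X,U)$.*

This is Hu's first assumption. It gives

$$N_{xy}=B_yD_{xy}A_x^T. \tag{1}$$

**Assumption 2 (Overlap)** *$1/\kappa\le d_{xy}(u)\le\kappa$ for all $x,y,u$.*

**Assumption 3 (Accurate reports)** *In each of $A_0,A_1,B_0,B_1$, the off-diagonal entries of any column, and of any row, sum to at most $\eta$.*

The column condition bounds each type's probability of misreporting. The row condition prevents one answer from collecting the errors of many types. Together they make the matrices in (1) invertible and fix the labels of the types.

The odds ratio of type $u$ is $\lambda(u)=d_{11}(u)d_{00}(u)/\{d_{10}(u)d_{01}(u)\}$. With $\Lambda=\operatorname{diag}(\lambda(1),\dots,\lambda(K))$, Hu's eigenvalue equation reads

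$$T\equiv N_{11}N_{10}^{-1}N_{00}N_{01}^{-1}=B_1\Lambda B_1^{-1}. \tag{2}$$

He requires distinct eigenvalues. We attach a margin to that requirement.

**Assumption 4 (Separation)** *$|\ln\lambda(u)-\ln\lambda(v)|\ge\Delta$ for all $u\ne v$.*

Assumption 2 forces the smallest gap to be at most $8\ln\kappa/(K-1)$, so $\Delta=1/K$ is the largest possible order.

Let $\mathcal M$ be the set of models satisfying Assumptions 1–4. The two minimax risks are

$$R_{\rm model}=\inf_{\hat f}\sup_{\mathcal M}E\,\mathrm{TV}(\hat f,f_{Y,X,U}),\qquad R_{\rm ATE}=\inf_{\hat\tau}\sup_{\mathcal M}E|\hat\tau-\tau|.$$

Estimators may use $\kappa$, $\eta$ and $\Delta$. The models in our lower bounds also satisfy Hu's normalization that $E[W|Y=y,U=u]$ increases in $u$. Adding it to $\mathcal M$ therefore changes none of the rates.

## 3 Minimax Estimation

The difficulty can be seen in two adjacent types. For $|\rho|<1$, define the table

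$$\nu_\rho(x,y)=\tfrac14\{1+\rho(-1)^{x+y}\}.$$

Its causal effect is $\rho$. Its log odds ratio is $2\ln\frac{1+\rho}{1-\rho}$, which has slope at least 4 in $\rho$. Put $a=\eta/2$ and $b=2/(2+a)$. For $t\in[0,a]$ and small $\gamma$, consider the following pair.

| Type | $d_{xy}$ | Its only misreport |
|---|---|---|
| $2j-1$ | $b(1+a-t)\,\nu_{\rho-\gamma}(x,y)$ | $Z=2j$, with probability $\dfrac{a-t}{1+a-t}$ |
| $2j$ | $b(y+\tfrac12+t)\,\nu_\rho(x,y)$ | $W=2j-1$, with probability $\dfrac{t}{y+\frac12+t}$ |

*Table 1: A pair of types with total probability $2/K$.*

The pair contributes three nonzero entries to $N_{xy}$:

$$\begin{aligned}
N_{xy}(2j-1,2j-1)&=b\,\nu_{\rho-\gamma}(x,y),\\
N_{xy}(2j,2j)&=b\,(y+\tfrac12)\,\nu_\rho(x,y),\\
N_{xy}(2j-1,2j)&=b\,\{a\,\nu_{\rho-\gamma}(x,y)+\tfrac14\,t\gamma\,(-1)^{x+y}\}.
\end{aligned}\tag{3}$$

The parameter $t$ determines how the respondents with conflicting answers divide between the two types. It enters the data only through $t\gamma$.

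The upper type has probability $b(1+t)/K$ and effect $\rho\{(1+t)^2-\frac14\}/\{(1+t)^2-\frac14\rho^2\}$. Hence the pair's contribution to $K\tau$ is

$$b\{(2+a)\rho-(1+a)\gamma+t\gamma\}-\frac{b\rho(1-\rho^2)}{8}\left\{\frac1{1+t-\rho/2}+\frac1{1+t+\rho/2}\right\}. \tag{4}$$

So $t$ has a first-order effect on the ATE, however small $\gamma$ is. At $\gamma=0$ the ATE is not identified. The example relies on $W$ depending on $Y$, which Hu's procedure allows and the proxy model of Miao, Geng and Tchetgen Tchetgen (2018) excludes.

When $\gamma$ has order $\Delta$, the roughly $n/K$ respondents in a pair reveal $t$ only to precision $\sqrt{\eta K/n}/\Delta$. The first theorem shows that nothing worse happens anywhere in $\mathcal M$. We write $\asymp$ for upper and lower bounds that agree up to constant factors.

**Theorem 1** *Under Assumptions 1–4, for all $n\ge K$,*

$$R_{\rm model}\asymp\sqrt{\frac Kn}+\min\left\{\eta,\ \frac1\Delta\sqrt{\frac{\eta K}{n}}\right\},$$

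*with constants depending only on $\kappa$. The face-value estimator attains this rate when $n\le K/(\eta\Delta^2)$. A weighted least squares estimator attains it otherwise.*

**Proof:** Given in the Appendix.

More accurate reports postpone the point at which correcting them pays. With $\Delta=1/K$, that point is $n\asymp K^3/\eta$.

One might expect the ATE to escape this cost, since it averages over pairs. Changing $t$ in all pairs at once is detectable with order $1/(\eta\Delta^2)$ observations, which is only quadratic in $K$. However, (3) is affine in $(\gamma,t\gamma)$, whereas (4) depends on the ratio of these two quantities. If each pair is observed too noisily, the data reveal only a few moments of $\gamma$ across pairs. Those moments do not determine the average of $1/\gamma$. Once the pairs can be resolved individually, the full benefit of averaging returns.

**Theorem 2** *Fix $\delta\in(0,1)$. Under Assumptions 1–4, for all $n\ge K^2$,*

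$$R_{\rm ATE}\asymp\begin{cases}n^{-1/2}+\eta, & n\le K^{1-\delta}/\Delta^2,\\[4pt] n^{-1/2}+\min\Big\{\eta,\ \dfrac1\Delta\sqrt{\dfrac\eta n}\Big\}, & n\ge K^{1+\delta}/\Delta^2,\end{cases}$$

*with constants depending only on $\kappa$ and $\delta$. In the first range, the face-value estimator attains the rate.*

**Proof:** Given in the Appendix.

For fixed $\eta$, $\Delta=1/K$ and $n=\lceil K^\alpha\rceil$, the risk has order 1 if $2\le\alpha<3$ and order $K^{1-\alpha/2}$ if $\alpha>3$.

The constants deteriorate as $\delta\to0$, and the theorem does not give the exact rate between its two ranges. There the second expression remains a lower bound. The rate in Theorem 1 is an upper bound, so the ATE is uniformly consistently estimable whenever $n\Delta^2/K\to\infty$.

## 4 The Repeated-Measurement Procedure

Hu's second procedure replaces $W$ by an answer $Z'$ collected before the outcome. We now set $B_x=[f_{Z'|X,U}(w|x,u)]_{w,u}$ and define $N_{xy}$ with $Z'$ in place of $W$.

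**Assumption 5 (Conditional independence)** *$Y$, $Z$ and $Z'$ are mutually independent given $(X,U)$.*

Then $N_{xy}=B_xD_{xy}A_x^T$. The types are distinguished by their outcome probabilities within each arm.

**Assumption 6 (Separation)** *For each $x$, the $K$ numbers $\ln\{d_{x1}(u)/d_{x0}(u)\}$ are at least $\Delta$ apart.*

This is Hu's Assumption 8 with a margin. The change of procedure does not lower the cost.

**Theorem 3** *Theorems 1 and 2 hold as stated for the class of models satisfying Assumptions 2, 3, 5 and 6.*

**Proof:** Given in the Appendix.

## 5 Summary

With a binary treatment and outcome, the self-report approach identifies the types by placing them on a line. Under our assumptions, resolving neighbors on that line takes a sample that is cubic in the number of types, even when they are evenly spaced. Averaging over types does not reduce the exponent needed for uniformly consistent estimation of the ATE. Three questions remain open: the exact ATE rate near $n=K/\Delta^2$, the gain from outcomes with more than two values, and the computational cost of attaining the rates.

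## 6 Appendix

Below, $c$ and $C$ are positive constants that depend only on $\kappa$, and also on $\delta$ where $\delta$ appears. We use $K\le1/\Delta$ throughout.

**Norms.** For a complex $K\times K$ matrix $H$, let $H^d$ and $H^o$ be its diagonal and off-diagonal parts. Let

- $\|H\|$ be the largest $\ell^1$ norm of a row or column;
- $\|H\|_*$ be the largest $\ell^2$ norm of a row or column;
- $\|H\|_F$ be the Frobenius norm.

Both $\|H\|$ and $\|H\|_F$ are at most $\sqrt K\|H\|_*$. The norm $\|\cdot\|$ is submultiplicative and dominates the spectral norm. Consequently $\|PHQ\|_\bullet\le\|P\|\,\|H\|_\bullet\|Q\|$ for $\bullet\in\{F,*\}$.

Call $P$ *nearly diagonal* if $\|P\|\le C$ and $\|P^o\|\le C\sqrt\eta$. A product of boundedly many such matrices is nearly diagonal. For nearly diagonal $P$ and $Q$, splitting each into its two parts gives

$$\|(PHQ)^o\|_\bullet\le C\big(\|H^o\|_\bullet+\sqrt\eta\,\|H\|_\bullet\big). \tag{5}$$

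For a quadruple $H=(H_{xy})$, the norm $\|H\|_F$ is taken over all entries, and $\|H\|_*=\max_{x,y}\|H_{xy}\|_*$. Define

$$\|H\|_w=\Big(1+\frac{\sqrt\eta}\Delta\Big)\|H^d\|_F+\frac{\|H^o\|_F}{\Delta},\qquad \|H\|_s=\frac{\|H^d\|_*}{\Delta}+\frac{\|H^o\|_*}{\sqrt\eta\,\Delta}.$$

**Factorizations.** Put $\sigma=\Delta/(4\kappa^4)$. A factorization (1) of a complex quadruple is *admissible* if:

(i) the columns of $A_x$ and $B_y$ sum to one, and $\|A_x-I\|,\|B_y-I\|\le2\eta+\sqrt\eta/10$;

(ii) $\operatorname{Re}d_{xy}(u)\ge1/(2\kappa)$ and $|d_{xy}(u)|\le2\kappa$;

(iii) $\sum_{v\ne u}|\lambda(u)-\lambda(v)|^{-2}\le\sigma^{-2}$ for every $u$.

The bound in (i) is at most $\min\{1/4,\sqrt\eta\}$. Hence all factors, the matrices $N_{xy}$, and their inverses are nearly diagonal.

Call a quadruple *regular* if it has a real factorization with column-stochastic $A_x,B_y$ that satisfies Assumptions 2–4. The total of $d$ is not restricted. In such a factorization $\|A_x-I\|,\|B_y-I\|\le2\eta$. Moreover, odds ratios that are $k$ places apart in increasing order differ by at least $4k\sigma$. So, if complex numbers $\alpha_u$ and $\beta_u$ lie within $\sigma$ of $\lambda(u)$ for all $u$, then

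$$\sum_{v\ne u}|\alpha_u-\beta_v|^{-2}\le2\sum_{k\ge1}(2k\sigma)^{-2}\le\sigma^{-2}. \tag{6}$$

In particular, the factorization is admissible.

**Lemma 1** *If $N$ and $N'$ have admissible factorizations with diagonal entries $d$ and $d'$, then $\|d'-d\|_2\le C\|N'-N\|_w$.*

**Proof:** Let $H=N'-N$ and $G=B_1^{-1}B_1'$. The columns of $G$ sum to one, and $\|G-I\|\le\min\{2/3,C\sqrt\eta\}$. By (2),

$$E\equiv B_1^{-1}(T'-T)B_1'=G\Lambda'-\Lambda G.$$

Telescope $T'-T$, using $N_{xy}'^{-1}-N_{xy}^{-1}=-N_{xy}'^{-1}H_{xy}N_{xy}^{-1}$. This writes $E$ as a sum of four terms $\pm PH_{xy}Q$ with nearly diagonal $P,Q$. Thus

$$\|E\|_F\le C\|H\|_F,\qquad \|E^o\|_F\le C(\|H^o\|_F+\sqrt\eta\|H\|_F).$$

Since $|G_{vv}|\ge1/3$, we have $|\lambda'(v)-\lambda(v)|\le3|E_{vv}|$. Define $R_{vv}=0$ and, for $u\ne v$,

$$R_{uv}\equiv G_{uv}\{\lambda(v)-\lambda(u)\}=E_{uv}-G_{uv}\{\lambda'(v)-\lambda(v)\}.$$

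Then

$$\|R\|_F\le\|E^o\|_F+3\|G^o\|\,\|E\|_F\le C(\|H^o\|_F+\sqrt\eta\|H\|_F).$$

Let $\mathbf 1$ be the vector of ones. Because $N_{x1}\mathbf 1=B_1d_{x1}$,

$$d'_{x1}-d_{x1}=B_1^{-1}H_{x1}\mathbf 1-(G-I)d'_{x1}.$$

The first term has Euclidean norm at most $C(\|H^d\|_F+\sqrt K\|H^o\|_F)$. Since the columns of $G$ sum to one, entry $u$ of the second term is bounded in modulus by $2\kappa\sum_{v\ne u}(|G_{uv}|+|G_{vu}|)$. By (iii) and Cauchy–Schwarz, this is at most $2\kappa/\sigma$ times the sum of the $\ell^2$ norms of row $u$ and column $u$ of $R$. The second term therefore has norm at most $C\|R\|_F/\Delta$.

This proves the bound for $y=1$. Relabeling $(x,y)$ as $(1-x,1-y)$ preserves $\lambda$ and proves it for $y=0$. Q.E.D.

Taking $N'=N$ shows that an admissible $d$ is unique when it exists. We denote it by $d(N)$.

**Lemma 2** *There is $\varepsilon>0$, depending only on $\kappa$, with the following property. If $N$ is regular and $H$ is complex with $\|H\|_s<\varepsilon$, then $N+H$ has an admissible factorization. Moreover, $d(N+H)$ is holomorphic in $H$ on this ball.*

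**Proof:** The constants in this proof do not depend on $\varepsilon$, which is taken sufficiently small. Put $E_{xy}=B_y^{-1}H_{xy}A_x^{-T}$ and $\tilde N_{xy}=D_{xy}+E_{xy}$. By (5),

$$\|E\|_*\le C\varepsilon\Delta,\qquad\|E^o\|_*\le C\varepsilon\sqrt\eta\,\Delta,\qquad\|E^o_{xy}\|\le C\varepsilon\sqrt\eta .$$

Thus $\tilde N_{xy}$ and its diagonal part have bounded inverses in $\|\cdot\|$. Let $\tilde T$ be the product in (2) formed from $\tilde N$, and let $\tilde\Lambda$ be the same product formed from $\tilde N^d$. Then $|\tilde\lambda(u)-\lambda(u)|\le C\varepsilon\Delta$. Telescoping shows that $F=\tilde T-\tilde\Lambda$ satisfies $\|F\|_*\le C\varepsilon\sqrt\eta\,\Delta$.

For a matrix $V$ with zero diagonal and $\|V\|\le1$, set

$$S=F(I+V),\qquad\lambda'(v)=\tilde\lambda(v)+S_{vv},\qquad\Psi(V)_{uv}=\frac{S_{uv}}{\lambda'(v)-\tilde\lambda(u)}\quad(u\ne v),$$

and $\Psi(V)_{vv}=0$. Both $\lambda'$ and $\tilde\lambda$ lie within $\sigma$ of $\lambda$. Applying (6) and Cauchy–Schwarz to rows and columns gives

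$$\|\Psi(V)\|\le\frac{2\|F\|_*}{\sigma},\qquad\|\Psi(V)-\Psi(\bar V)\|\le\Big(\frac{\|F\|_*}\sigma+\frac{2\|F\|_*^2}{\sigma^2}\Big)\|V-\bar V\|.$$

For the second bound, note that $S$ changes by at most $\|F\|_*\|V-\bar V\|$ in $\|\cdot\|_*$, and that each denominator has modulus at least $\sigma$.

So $\Psi$ is a contraction. Its fixed point satisfies $\|V\|\le C\varepsilon\sqrt\eta$ and $\tilde T(I+V)=(I+V)\Lambda'$. It is holomorphic in $H$, being a uniform limit of holomorphic iterates.

Define

$$P_1=I+V,\qquad Q_x^T=P_1^{-1}\tilde N_{x1},\qquad P_0=\tilde N_{00}Q_0^{-T}.$$

Then $\tilde N_{xy}=P_yQ_x^T$ for $(x,y)\ne(1,0)$, and the eigenvalue equation gives $\tilde N_{10}=P_0\Lambda'^{-1}Q_1^T$. The matrices $P_1$, $Q_x$ and $P_0$ are within $C\varepsilon$ of $I$, $D_{x1}$ and $D_{00}D_{01}^{-1}$, respectively. Their off-diagonal parts have norm at most $C\varepsilon\sqrt\eta$.

Divide each column by its sum to obtain $\bar P_y$ and $\bar Q_x$, which are within $C\varepsilon\sqrt\eta$ of $I$. Absorb the column sums and $\Lambda'^{-1}$ into diagonal matrices $D'_{xy}$. Their entries are within $C\varepsilon$ of $d_{xy}$, and their odds ratios are $\lambda'$. Hence

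$$N_{xy}+H_{xy}=(B_y\bar P_y)D'_{xy}(A_x\bar Q_x)^T$$

is admissible, with (iii) following from (6). Every step is holomorphic in $H$. Q.E.D.

For a $2\times2$ table $p$, let

$$h(p)=\Big(\sum_{x,y}p_{xy}\Big)\Big(\frac{p_{11}}{p_{10}+p_{11}}-\frac{p_{01}}{p_{00}+p_{01}}\Big),$$

with $0/0=0$. Then $\tau=K^{-1}\sum_uh(d(u))$, where $d(u)$ is the table of type $u$. The function $h$ is holomorphic with bounded derivatives on the convex set in (ii).

Let $p_{xy}(z)=Kf_{Y,X,Z}(y,x,z)$, and let $\hat p$ be its empirical version. The face-value estimator of the ATE is $\hat\tau_0=K^{-1}\sum_zh(\hat p(z))$. Its population counterpart is $\tau_0=K^{-1}\sum_zh(p(z))$.

**Lemma 3** *There is a constant $C_0$ such that $|\tau_0-\tau|\le C_0\eta$. If $n\ge K^2$, then $E|\hat\tau_0-\tau_0|\le Cn^{-1/2}$.*

**Proof:** We have $p_{xy}=A_xd_{xy}$. Its entries lie in $[(1-\eta)/\kappa,(1+\eta)\kappa]$ and are within $2\eta\kappa$ of those of $d_{xy}$. This gives the first claim.

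The first-order Taylor remainder of $h$ at $p(z)$ is at most $C\|\hat p(z)-p(z)\|_2^2$. Near $p(z)$ this follows from smoothness, and elsewhere from $|h(\hat p(z))|\le\|\hat p(z)\|_1$. The linear part of $\hat\tau_0-\tau_0$ is an average of $n$ independent, bounded, centered variables. Since $E\|\hat p-p\|_2^2\le K^2/n$, the remainder has expected size at most $CK/n\le Cn^{-1/2}$. Q.E.D.

We use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Consider models indexed by $\{0,1\}^J$ and $J$ real targets. Suppose that the $j$th target depends only on coordinate $j$ and changes by at least $s$ with it. Suppose also that neighboring models have one-observation $\chi^2$ divergence at most $1/(2n)$. Then the minimax expected sum of absolute errors is at least $Js/4$. The case $J=1$ is Le Cam's two-point bound.

**Proof of Theorem 1:**

*Upper bounds.* The empirical distribution of $(Y,X,Z)$ has risk at most $P(Z\ne U)+\sqrt{K/n}\le\eta+\sqrt{K/n}$.

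Next let $\hat N$ be the empirical version of $N$. Choose a model in the compact set $\mathcal M$ whose quadruple minimizes the $\|\cdot\|_w$ distance to $\hat N$, and call its tables $\hat d$. Lemma 1 and the triangle inequality give $\|\hat d-d\|_2\le C\|\hat N-N\|_w$. Multinomial variances and $P(Z\ne W)\le2\eta$ give

$$E\|(\hat N-N)^d\|_F^2\le K^2/n,\qquad E\|(\hat N-N)^o\|_F^2\le2\eta K^2/n .$$

The total variation error is at most $\|\hat d-d\|_2/\sqrt K$. The risk is therefore at most $C\sqrt{K/n}\,(1+\sqrt\eta/\Delta)$. Using the better of the two estimators gives the upper bound.

*A family of models.* Let $J=\lfloor K/2\rfloor\ge K/3$, $g=\Delta/4$ and $\rho_j=1/4+3jg$. For $j\le J$, let pair $j$ follow Table 1 with

$$\rho=\rho_j,\qquad\gamma=\gamma_j\in[g,2g],\qquad t=t_j\in[0,a].$$

If $K$ is odd, let type $K$ report truthfully and have table $\nu_{1/4}$.

The subscripts of the $K$ tables $\nu$ lie in $[1/4,5/8]$ and are at least $g$ apart. Multiplying a table by a function of $y$ leaves its odds ratio unchanged, so Assumption 4 holds. Every $d_{xy}(u)$ lies in $[1/25,1]$. Each row and column of a reporting matrix has at most one nonzero off-diagonal entry, and this entry is at most $2a=\eta$. All these models therefore belong to $\mathcal M$.

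*Lower bounds.* Fix $\gamma_j=g$ for all $j$. By (3), changing one $t_j$ between $0$ and $t$ changes four cell probabilities by at most $Ct\Delta/K$ each. These cells have probability at least $c\eta/K$. Thus

$$\chi^2\le Ct^2\Delta^2/(\eta K). \tag{7}$$

The change moves $P(U=2j)$ by $bt/K$. Total variation is at least half the sum of the errors in these $J$ probabilities. Assouad's lemma with $t=\min\{a,c\sqrt{\eta K/n}/\Delta\}$ gives $R_{\rm model}\ge ct$.

Finally, take truthful reports and give pair $j$ the tables $(1-\zeta_j)\nu_{\rho_j-g}$ and $(1+\zeta_j)\nu_{\rho_j}$, where $\zeta_j\in\{0,\zeta\}$ and $\zeta\le1/2$. These models belong to $\mathcal M$, and neighbors have $\chi^2\le C\zeta^2/K$. The choice $\zeta=c\sqrt{K/n}$ gives $R_{\rm model}\ge c\sqrt{K/n}$. Q.E.D.

**Proof of Theorem 2:**

*Step 1: Lower bounds valid for every $n$.* In the family above, fix $\gamma_j=g$ and compare $t_j=0$ for all $j$ with $t_j=t$ for all $j$. Summing (7) over pairs gives $\chi^2\le Ct^2\Delta^2/\eta$. By (4), the ATEs differ by at least $ct$. Hence

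$$R_{\rm ATE}\ge c\min\{\eta,\sqrt{\eta/n}/\Delta\}. \tag{8}$$

Next take the truthful model with all $\zeta_j=0$, and add $\zeta\le1/8$ to the subscript of every table $\nu$. The result stays in $\mathcal M$, the ATE changes by $\zeta$, and $\chi^2\le C\zeta^2$. Hence

$$R_{\rm ATE}\ge cn^{-1/2}. \tag{9}$$

*Step 2: The lower bound $c\eta$ when $n\le K^{1-\delta}/\Delta^2$.* Put $\gamma_j=gs_j$ and $t_j=a/s_j$, with $s_j\in[1,2]$. Then $t_j\gamma_j$ is constant.

Let $L=\lceil4/\delta\rceil$. Define priors $\pi_+$ and $\pi_-$ that put mass $2^{1-L}\binom Li$ on $1+i/L$, for even and odd $i\in\{0,\dots,L\}$ respectively. They agree on polynomials of degree less than $L$. Draw the $s_j$ independently from one of these priors.

By (4), pair $j$ contributes to $K\tau$ an affine function of $s_j$, with slope $O(\Delta)$, plus

$$\sum_{k\in\{1-\rho_j/2,\ 1+\rho_j/2\}}\frac{b\rho_j(1-\rho_j^2)}{8k^2}\cdot\frac{a}{s_j+a/k}.$$

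The affine part has the same mean under both priors. For the remaining part, use the identity

$$\sum_{i=0}^L\frac{(-1)^i\binom Li}{z+i/L}=\frac{L!\,L^{-L}}{\prod_{i=0}^L(z+i/L)},$$

whose right side is at least $L!\,L^{-L}3^{-L-1}$ for $1\le z\le2$. It follows that

$$\Gamma\equiv E_+\tau-E_-\tau\ge c\eta,\qquad\operatorname{Var}_\pm(\tau)\le C(\eta+\Delta)^2/K. \tag{10}$$

We next compare the two distributions of the sample. Each observation reveals its pair, and each pair has probability $2/K$ whatever the $s_j$ are. By (3), the law of an observation within a given pair has the form

$$P_s=\{1+(s-1)r\}P_1,\qquad E_{P_1}r=0,\qquad\chi\equiv E_{P_1}r^2\le C\Delta^2.$$

Suppose the pair receives $m$ observations $o_1,\dots,o_m$. Their likelihood ratio against $P_1^{\otimes m}$ is $\sum_k(s-1)^ke_k$, where $e_k$ is the $k$th elementary symmetric polynomial in $r(o_1),\dots,r(o_m)$. The $e_k$ are orthogonal, with $Ee_k^2=\binom mk\chi^k$.

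The prior means of $(s-1)^k$ agree for $k<L$ and differ by at most 1 otherwise. So the two mixtures for this pair are at total variation distance at most $\{\sum_{k\ge L}\binom mk\chi^k\}^{1/2}$.

Conditional on which pair each observation belongs to, the data from different pairs are independent under either prior. Also $E\binom mk\le(2n/K)^k/k!$, and $2n\chi/K\le CK^{-\delta}$. By Jensen's inequality, the total variation distance between the two full mixtures is at most

$$J\Big\{\sum_{k\ge L}\frac{(CK^{-\delta})^k}{k!}\Big\}^{1/2}\le CK^{1-\delta L/2}\le C/K .$$

Choose $K_0$ large and $c_0$ small, and suppose first that $K\ge K_0$ and $\Delta/\sqrt K\le c_0\eta$. The distance above is then at most $1/4$. By (10) and Chebyshev's inequality, $|\tau-E_\pm\tau|\le\Gamma/4$ with prior probability at least $7/8$.

Given any estimator, test the two priors by comparing it with the midpoint of $E_+\tau$ and $E_-\tau$. The two error probabilities sum to at least $3/4$. Hence the two probabilities of the event $|\hat\tau-\tau|\ge\Gamma/4$ sum to at least $1/2$. This gives $R_{\rm ATE}\ge\Gamma/16\ge c\eta$.

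In the remaining cases we use $n\le K/\Delta^2$. If $K<K_0$, then (8) gives $R_{\rm ATE}\ge c\eta$. If $\Delta/\sqrt K>c_0\eta$, then $n^{-1/2}>c_0\eta$, and (9) gives the same conclusion. Together with (9) and Lemma 3, this proves the first rate.

*Step 3: An estimator when $n\ge K^{1+\delta}/\Delta^2$.* Let $q$ be the smallest even integer with $q\ge1+3/\delta$. If $n<q$ or $n\eta\Delta^2<1$, Lemma 3 already gives the claimed upper bound. Assume otherwise. We construct an estimator with risk at most $C(1+\sqrt\eta/\Delta)/\sqrt n$.

Let $\Omega$ be the union of the balls in Lemma 2 centered at the quadruples of models in $\mathcal M$. On $\Omega$ define

$$\Phi(N')=K^{-1}\sum_uh\big(d(N')(u)\big).$$

By Lemmas 1 and 2, $\Phi$ is well defined and holomorphic. It equals the ATE at each model, and

$$|\Phi(N')-\Phi(N'')|\le CK^{-1/2}\|N'-N''\|_w\qquad(N',N''\in\Omega). \tag{11}$$

Since $\|H\|_w\le C\sqrt K(\Delta+\sqrt\eta)\|H\|_s$, the true quadruple $N$ satisfies

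$$|\Phi(N+H)-\tau|\le C(\Delta+\sqrt\eta)\qquad(\|H\|_s<\varepsilon). \tag{12}$$

Form empirical quadruples $\hat N_0,\dots,\hat N_{q-1}$ from disjoint subsamples of size $n'=\lfloor n/q\rfloor$. If $\hat N_0\in\Omega$, set

$$\tilde\tau=\sum_{k=0}^{q-1}\frac1{k!}\,\Phi^{(k)}(\hat N_0)\big[\hat N_1-\hat N_0,\dots,\hat N_k-\hat N_0\big],$$

where $\Phi^{(k)}$ is the $k$th derivative, viewed as a multilinear form. Otherwise set $\tilde\tau=0$.

Let $\hat\tau$ be the projection of $\operatorname{Re}\tilde\tau$ onto $[\hat\tau_0-C_0\eta,\hat\tau_0+C_0\eta]$. By Lemma 3, $\tau$ is within $|\hat\tau_0-\tau_0|$ of this interval. Hence

$$|\hat\tau-\tau|\le\min\{|\tilde\tau-\tau|,\,2C_0\eta\}+|\hat\tau_0-\tau_0|. \tag{13}$$

*Step 4: The size of the sampling noise.* Write $\xi_i=\hat N_i-N$. Assumptions 2 and 3 give $\|N_{xy}\|\le C$ and $\|N_{xy}^o\|\le C\eta$. Thus a diagonal cell has probability at most $C/K$. The off-diagonal cells of any one row or column have total probability at most $C\eta/K$.

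A centered binomial count with mean $\mu$ has squared $L^q$ norm at most $C(\mu+1)$, by Rosenthal's inequality. So a diagonal entry of $\xi_i$ has squared $L^q$ norm at most $CK/n$. By Minkowski's inequality, the Euclidean length of a row or column of $\xi_i^o$ has squared $L^q$ norm at most

$$C\Big(\frac{\eta K}n+\frac{K^3}{n^2}\Big)\le C\,\eta\Delta^2\cdot\frac K{n\Delta^2}.$$

The last inequality uses $n\eta\Delta^2\ge1$ and $K\le1/\Delta$.

Put $\theta=\sqrt K/(\Delta\sqrt n)\le K^{-\delta/2}$. Summing $q$th moments over the $O(K)$ rows, columns and diagonal entries gives

$$E\|\xi_i\|_s^q\le CK\theta^q\le\frac{C\theta}{\sqrt K}=\frac C{\Delta\sqrt n}\le C. \tag{14}$$

The event $\|\xi_0\|_s>\varepsilon/4$ therefore has probability at most $C/(\Delta\sqrt n)$. It contributes at most $C\eta/(\Delta\sqrt n)$ to the expectation of the minimum in (13). From now on, condition on a value of $\xi_0$ with $\|\xi_0\|_s\le\varepsilon/4$.

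*Step 5: Bias.* By independence, $E[\tilde\tau\mid\xi_0]$ is the Taylor polynomial of degree $q-1$ of $z\mapsto\Phi(\hat N_0-z\xi_0)$ at zero, evaluated at $z=1$. This function is holomorphic on the disc of radius $\varepsilon/(2\|\xi_0\|_s)\ge2$, and it equals $\tau$ at $z=1$. Cauchy's estimates and (12) give

$$|E[\tilde\tau\mid\xi_0]-\tau|\le C(\Delta+\sqrt\eta)\|\xi_0\|_s^q .$$

By (14), the right side has expectation at most $C(1+\sqrt\eta/\Delta)/\sqrt n$.

*Step 6: Fluctuation.* By (11), $|\Phi^{(1)}(N')[H]|\le CK^{-1/2}\|H\|_w$ throughout $\Omega$. Apply Cauchy's formula to this function of $N'$, on a polydisc inside the $\|\cdot\|_s$ ball of radius $\varepsilon/2$ about $\hat N_0$. For $1\le k<q$, we obtain

$$\big|\Phi^{(k)}(\hat N_0)[H,H_2,\dots,H_k]\big|\le CK^{-1/2}\|H\|_w\prod_{i=2}^k\|H_i\|_s .$$

In each term of $\tilde\tau$, replace the arguments $\xi_i-\xi_0$ by $-\xi_0$ one at a time, starting from the last. This writes $\tilde\tau-E[\tilde\tau\mid\xi_0]$ as a bounded number of terms $\ell(\xi_j)$. Each $\ell$ is a linear functional determined by $\xi_0,\dots,\xi_{j-1}$, and

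$$|\ell(H)|\le MK^{-1/2}\|H\|_w,\qquad M=C\prod_{1\le i<j}(1+\|\xi_i\|_s).$$

By independence and (14), $EM\le C$.

Let $\varphi$ be the array of coefficients of $\ell$. The last display implies

$$\|\varphi^d\|_F\le MK^{-1/2}(1+\sqrt\eta/\Delta),\qquad\|\varphi^o\|_F\le MK^{-1/2}/\Delta .$$

The variable $\ell(\xi_j)$ is conditionally centered. By the cell probability bounds of Step 4, its conditional variance is at most

$$\frac{K^2}{n'}\cdot\frac CK\big(\|\varphi^d\|_F^2+\eta\|\varphi^o\|_F^2\big)\le\frac{CM^2}{n}\Big(1+\frac{\sqrt\eta}\Delta\Big)^2 .$$

Hence $E[|\ell(\xi_j)|\mid\xi_0]\le C(1+\sqrt\eta/\Delta)/\sqrt n$.

Combining Steps 4–6 with (13) and Lemma 3 gives the required upper bound. The matching lower bound follows from (8) and (9). Q.E.D.

**Proof of Theorem 3:**

*Upper bounds.* For each arm $x$, define a quadruple $N^{[x]}$ with $N_{x1}$ in position $(1,1)$ and $N_{x0}$ in the other three positions. It is regular: its reporting matrices are $A_x$ and $B_x$, and its odds ratios are $d_{x1}/d_{x0}$.

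The linear map $H\mapsto H^{[x]}$ does not increase $\|\cdot\|_s$, and it increases $\|\cdot\|_w$ by at most a factor of 2. For $N'$ in a ball of radius $\varepsilon$ about a model, read $d_{x0}$ and $d_{x1}$ from positions $(0,0)$ and $(1,1)$ of $d(N'^{[x]})$. By Lemmas 1 and 2, these functions are well defined, holomorphic, and Lipschitz in $\|\cdot\|_w$, and they satisfy (ii). They return the true tables at each model.

The upper-bound proofs used only these properties, Lemma 3, and the bounds on cell probabilities. The last two hold with the same proofs.

*Lower bounds.* Keep $a$, $b$ and $J$ as before, and put

$$\mu_\rho(y)=\tfrac14\{1+\rho(2y-1)\},\qquad g=\Delta/2,\qquad\rho_j=-\tfrac38+3jg,\qquad r_j=\tfrac14+jg.$$

For $\gamma\in[g,2g]$ and $t\in[0,a]$, replace Table 1 by the following pair.

| Type | $d_{0y}$ | $d_{1y}$ | Its only misreport, in arm $X=0$ |
|---|---|---|---|
| $2j-1$ | $b(1+a-t)\mu_{\rho_j-\gamma}(y)$ | $\mu_{-r_j}(y)$ | $Z=2j$, with probability $\frac{a-t}{1+a-t}$ |
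| $2j$ | $b(1+t)\mu_{\rho_j}(y)$ | $\mu_{r_j}(y)$ | $Z'=2j-1$, with probability $\frac t{1+t}$ |

A leftover type reports truthfully and has $d_{0y}=\mu_{-3/8}(y)$ and $d_{1y}=\mu_0(y)$.

Within each arm, the subscripts lie in $[-1/2,1/2]$ and are at least $g$ apart. The log odds of $\mu_\rho$ have slope at least 2 in $\rho$. Hence Assumptions 2, 3, 5 and 6 hold. Each pair has probability $2/K$, and $E[Z'|X=x,U=u]$ increases in $u$.

The observed entries in arm 1 do not depend on $(\gamma,t)$. In arm 0 they are

$$b\mu_{\rho_j-\gamma}(y),\qquad b\mu_{\rho_j}(y),\qquad b\{a\mu_{\rho_j-\gamma}(y)+\tfrac14t\gamma(2y-1)\}.$$

These have the same form as (3). So (7) and the likelihood comparison in Step 2 of the proof of Theorem 2 continue to hold.

The probability $P(U=2j)$ has slope $b/(2K)$ in $t$. Up to a term free of $(\gamma,t)$, the pair contributes

$$\tfrac14\{1+b(1+a)\}\gamma-\tfrac14b\,t\gamma+\tfrac12b\,r_jt$$

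to $K\tau$. At $\gamma=g\le1/4$, this has slope at least $b/16$ in $t$. Along $\gamma=gs$ and $t=a/s$, it is an affine function of $s$ with slope $O(\Delta)$, plus $abr_j/(2s)$. The Assouad bound, (8) and (10) follow as before.

For the remaining two bounds, take truthful reports, with $a=t=0$, $b=1$ and $\gamma=g$. Multiplying the two tables of pair $j$ by $1-\zeta_j$ and $1+\zeta_j$ gives the lower bound $c\sqrt{K/n}$. Adding $\zeta\le1/8$ to every subscript in arm 1 changes the ATE by $\zeta/2$, with $\chi^2\le C\zeta^2$. This gives (9). Q.E.D.

## References

Abraham, K., E. Gassiat, and Z. Naulet (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory* 69.

Anandkumar, A., D. Hsu, and S. Kakade (2012). A method of moments for mixture models and hidden Markov models. *Conference on Learning Theory*.

Bhaskara, A., M. Charikar, and A. Vijayaraghavan (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *Conference on Learning Theory*.

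Bonhomme, S., K. Jochmans, and J.-M. Robin (2016). Estimating multivariate latent-structure models. *Annals of Statistics* 44.

Cai, T., and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Carroll, R., X. Chen, and Y. Hu (2010). Identification and estimation of nonlinear models using two samples with nonclassical measurement errors. *Journal of Nonparametric Statistics* 22.

Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Guo, H., E. Ogburn, and I. Shpitser (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.

Gustafson, P. (2005). On model expansion, model contraction, identifiability and prior information. *Statistical Science* 20.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. *Journal of Econometrics* 144.

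Hu, Y. (2021). Identification of causal models with unobservables: A self-report approach. cemmap working paper CWP30/21.

Hu, Y., and M. Shum (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

Koltchinskii, V., and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Kuroki, M., and J. Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Miao, W., Z. Geng, and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

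Stewart, G. W., and J.-G. Sun (1990). *Matrix Perturbation Theory*. Academic Press.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zeng, Z., S. Balakrishnan, Y. Han, and E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. Preprint.
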